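# Explicitly Maintaining Gain-Ratio Decision Trees Requires Polynomial Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Bressan and Sozio (2024) for fully-dynamic decision trees extend. For the Gini, information and variance gains they keep every split near-optimal in time $d\operatorname{polylog}n$ per update, with $n$ examples and $d$ features. We prove that this is impossible for the *gain ratio*, the default criterion of C4.5. Fix $K\ge2$ classes and constants $0<\beta<\alpha<1$, and require each node whose best ratio is at least $\alpha$ to use a split within $\beta$ of the best. If the tree is kept in polynomial memory with the examples at its leaves, then amortized update time
$$n^{1-\alpha^{K-1}-o(1)}$$
is necessary, even with randomization and polylogarithmically many binary features. The bound is unconditional. Its exponent is exact, as we give a deterministic algorithm with worst-case update time $\tilde O(d\,n^{1-\alpha^{K-1}})$. A smaller polynomial lower bound holds if the tree is stored without the examples. Polynomial lower bounds also hold under the average-gain filter of C4.5, for $\alpha<1/2$ and $\tilde O(n^\alpha)$ features.

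## 1. Introduction

A greedy decision tree can change entirely when one training example is added or removed. Dynamic algorithms therefore maintain a tree in which each split is only nearly the best for the examples that reach it. Bressan, Damay and Sozio (2023) achieved this for the Gini gain in amortized time $d\operatorname{polylog}n$ per update. Bressan and Sozio (2024) made the bound worst-case and extended it to the information and variance gains. They concluded that trees such as those of ID3 and C4.5 can be made dynamic.

By default, however, C4.5 maximizes none of these gains. It maximizes the *gain ratio*, which is the information gain of a split divided by the entropy of the split itself, and it does so among the splits of at least average gain (Quinlan, 1993; 1996). We call this last restriction the *filter*. The gain ratio lies in $[0,1]$, so the notion of feasibility of Bressan and Sozio applies to it directly.

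Let $R(S,\sigma)$ be the gain ratio of a split $\sigma$ on a dataset $S$, and let $R^*(S)$ be its maximum over all splits. Let $S_v$ be the set of examples that reach node $v$.

**Definition 1.1 (feasibility).** Let $0<\beta<\alpha<1$. A decision tree is *feasible* for $S$ if its leaves carry majority labels and every node $v$ satisfies:

1. if $R^*(S_v)\ge\alpha$, then $v$ is internal and its split has $R(S_v,\sigma_v)\ge R^*(S_v)-\beta$;
2. if $R^*(S_v)=0$, then $v$ is a leaf.

The tree is *filter-feasible* if the same holds when $R^*$ is the maximum over only those splits whose information gain is at least the average over all nontrivial splits.

Filter-feasibility is the weaker requirement, since the split actually used need not pass the filter.

The known algorithms rely on the fact that changing a small fraction of the data changes every gain only slightly. This fails for the gain ratio, but only on splits that cut off few examples. One might hope that such splits are cheap to repair. We show that they are not. Each one can force a larger one, and polylogarithmically many deletions can force polynomially many examples to move.

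**Earlier work.** For feasible Gini trees, Bressan et al. (2023) prove an $\Omega(d)$ lower bound on the running time. The polynomial lower bounds of Bressan and Sozio (2024) concern exact trees. They are conditional, and they need either weighted examples or variance splits combined with majority labels. Utgoff et al. (1997) restructure trees incrementally, keeping the examples at the leaves. Tatti (2026) and Ta and Vu (2026) study the cost of finding one split in a stream under other criteria. The tendency of the gain ratio to choose unbalanced splits is well known; see Leroux et al. (2018). We know of no earlier lower bound polynomial in $n$ for maintaining feasible trees at constant tolerance.

### 1.1. Contributions

Throughout, $\alpha$, $\beta$ and the number of classes $K\ge2$ are constants, all examples have unit weight, and
$$\kappa=1-\alpha^{K-1}.$$

**An amplifier (Section 3).** We construct a dataset in which polylogarithmically many deletions decide, in every feasible tree, which of $n^{\kappa-o(1)}$ given examples reach a certain node. Roughly, a class of frequency $q^\alpha$ gives ratio at least $\alpha$ to pure splits of every relative size between $q$ and $q^\alpha$. One rare class can thus enlarge a perturbation from $q$ to $q^\alpha$. Starting at $q=1/n$ and using $K-1$ rare classes gives the exponent $\kappa$.

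**Lower bounds (Section 4).** We derive the unconditional bounds of Table 1. They hold for randomized algorithms with polynomial memory, against an oblivious adversary. For algorithms that only answer prediction queries, we give a reduction from Orthogonal Vectors with the same exponent $\kappa$.

| requirement | binary features | tree with its examples | tree alone |
|---|---|---|---|
| feasible | $\operatorname{polylog}n$ | $n^{\kappa-o(1)}$ | $n^{(1-\alpha)\kappa-o(1)}$ |
| filter-feasible, $K=2$, $\alpha<\frac12$ | $\tilde O(n^\alpha)$ | $n^{1-2\alpha-o(1)}$ | $n^{(1-\alpha)(1-2\alpha)-o(1)}$ |

*Table 1. Lower bounds on the amortized update time for explicitly stored trees.*

**A matching algorithm (Section 5).** Given an upper bound $n$ on the dataset size, we maintain a feasible tree with its examples in worst-case time $\tilde O(dn^\kappa)$ per update. The algorithm is deterministic and allows real features.

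These results do not conflict with the theorems of Bressan and Sozio. They show that the conclusion about C4.5 depends on replacing its default criterion by the information gain. We study the split-selection rule only, and do not model pruning or a minimum absolute gain.

## 2. Preliminaries

Full proofs are in the appendices. The constants $\alpha,\beta$ are rational. Hidden constants, including the exponents of the logarithms in $\tilde O$, depend on $\alpha,\beta,K$. The classes are $0,\dots,K-1$, and splits have the form $\mathbb 1_{x_j<t}$. We identify a binary feature with its split. Its *support* is the set of examples on which it equals 1.

**The gain ratio.** Let $S$ have $N$ examples, $m_c$ of them in class $c$. Let one side of $\sigma$ have $k$ examples, $k_c$ of them in class $c$. With $\Phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$, define
$$H=\Phi(k,N-k),\qquad I=H-\sum_c\Phi(k_c,m_c-k_c),\qquad R=I/H.$$
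Thus $H$ and $I$ are $N$ times the split entropy and $N$ times the information gain. We call $I$ the *gain*. A split with an empty side is *trivial* and has $R=0$.

**Lemma 2.1.** *Let $0<k<N$ and $J=\frac1k\sum_c k_c\ln(N/m_c)$. Then*
$$\frac{J-\ln K}{\ln(N/k)+1}\ \le\ R\ \le\ \frac{J+1}{\ln(N/k)}.$$

In the next two lemmas all datasets have size at most $n$, and $\lambda=1+\ln n$. The *table* of a split is the $2\times K$ array of class counts on its two sides.

**Lemma 2.2 (stability).** *If two tables are at $\ell_1$-distance $\Delta$, and one of them has at least $k\ge1$ examples on each side, then their ratios differ by at most $2\lambda\Delta/k$.*

**Lemma 2.3 (witness).** *Suppose $R\ge\alpha-3/\lambda$ and the smaller side has $k\ge1$ examples. Then some class $c$ has $k_c\ge k/(K\lambda)$ and $m_c\le e^5k^\alpha N^{1-\alpha}$.*

We call the first such class the *witness* of the split.

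**Representation of trees.** The memory consists of $n^{O(1)}$ addressable records. A record has at most two child addresses and $O(1)$ other fields, which may hold a split, a label, one example, or auxiliary data. One operation writes $O(1)$ records.

An algorithm is *explicit* if, after each update, the decision tree can be read from a designated root by following child addresses, with a distinct record for each node. It is *populated* if, in addition, each leaf has below it a separate binary tree of records that holds exactly the examples reaching that leaf. Linked lists and search trees both qualify. The rest of the memory is unrestricted and may cache old or precomputed subtrees.

The algorithm of Bressan and Sozio (2024) is explicit, and that of Bressan et al. (2023) is populated. A randomized algorithm must be correct with probability at least $2/3$ after each fixed update.

## 3. The Amplifier

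We treat two cases together. In the *plain case* trees are feasible and $\xi=\kappa$. In the *filtered case* trees are filter-feasible, $K=2$, $\alpha<1/2$, and $\xi=1-2\alpha$.

Let $W$ and $L$ be integers and let $D=L^2$. A *wire* is a pair $w=(j,b)\in[D]\times\{0,1\}$. Given $u\in\{0,1\}^D$, the wires $(j,u_j)$ are *active* and the others are *inactive*.

**Definition 3.1 (payload).** A payload is a dataset $P$ of $W$ examples over at most $L^{2/\alpha}$ binary features, together with a set $E_w$ of class-0 examples of $P$ for each wire $w$. At most $W/L$ examples have class 0, and the others have class $K-1$. We write $P_u$ for $P$ with the sets $E_w$ of all active wires removed.

**Theorem 3.2.** *There is a constant $\varepsilon_0>0$ such that the following holds for all large $W$ and all $\log_2W\le L\le W^{\varepsilon_0}$. Every payload extends to a dataset $S$ over $d$ binary features such that:*

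1. *$W^{1/\xi}\le|S|\le W^{1/\xi}L^{O(1)}$;*
2. *$d\le L^{O(1)}$ in the plain case, and $d\le|S|^\alpha L^{O(1)}$ in the filtered case;*
3. *for every $u$, deleting $O(L^4)$ examples from $S$ gives a dataset $S_u$ for which every feasible (respectively, filter-feasible) tree has a node with dataset exactly $P_u$.*

Most features below have a support made of rare-class *fuel* and a much larger class-0 *lock*. The ratio is near 0 while the lock is intact, and at least $\alpha$ once the lock is gone. The features of one level jointly remove the lock of the next, which is twice as large. *Clocks* are shared locks that keep the wires in step.

### 3.1. Construction

In the plain case let $g=0$. In the filtered case let $n=\lceil(WL^{10})^{1/\xi}\rceil$ and $g=\lceil\alpha\log_2n\rceil$. Put $\ell=g+\lceil\log_2(LW)\rceil$, and for $0\le i\le\ell$ put
$$s_i=L^22^i,\qquad y_i=2^{\max(i-g,0)}.$$
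Thus $LW\le y_\ell<2LW$. Let $r_i=s_{i+1}/y_i$ for $i<\ell$, and $r_\ell=1$.

Each wire $w$ has features $f_{w,i,1},\dots,f_{w,i,r_i}$ at *level* $i$. Its single level-$\ell$ feature is its *eraser* $e_w$. There is also a *gate* feature $z$ at level $\ell+1$, and there are the payload's own features. We add the following disjoint groups of examples to $P$. An example lies in no support other than those stated.

- **Locks.** For each wire $w$ and $0\le i\le\ell$, the lock $B_{w,i}$ has $s_i$ examples of class 0. It lies in the support of every level-$i$ feature of $w$.
- **Clocks.** For $j\in[D]$ and $1\le i\le\ell$, the clock $C_{j,i}$ has $s_i$ examples of class 0. It lies in the support of every level-$i$ feature of every wire.
- **Final clocks.** For $j\in[D]$, the clock $C_{j,\ell+1}$ has $y_\ell$ examples of class 0. It lies in the support of $z$.
- **Fuel.** Each feature of level $i\le\ell$ has $Ly_i$ private examples of a nonzero class, specified below.
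- **Ballast.** Each payload feature has $LW$ private examples of class 0.

We connect the levels as follows. Let $w=(j,b)$.

- For $i<\ell$, cut each of $B_{w,i+1}$ and $C_{j,i+1}$ into $r_i$ parts of size $y_i$. Put the $t$-th part of each in the support of $f_{w,i,t}$.
- Put $C_{j,\ell+1}$, the set $E_w$, and $y_\ell-|E_w|$ new private examples of class 0 in the support of $e_w$.
- Put all of $P$ in the support of $z$.

Level $i$ has at most $4L^52^i$ fuel examples. Apart from the ballast, there are so far
$$O(L^52^\ell)=O(L^6W2^g)\tag{1}$$
examples.

**Completing the plain case.** Define $M_0=1$ and $M_c=M_{c-1}^\alpha n^{1-\alpha}/L^6$, so that $M_c=n^{1-\alpha^c}/L^{O(1)}$. Let $n$ be the least integer with $M_{K-1}\ge2^\ell$. The fuel of level $i$ gets the least class $c\ge1$ with $2^i\le M_c$. Add all-zero examples of class 0 until there are $n$ examples.

**Completing the filtered case.** All fuel gets class 1. At every level $g\le i\le\ell$, the fraction of class 1 in a feature's support is then exactly
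$$p_0=\frac{L}{L+(D+1)L^22^g+2}=\Theta(L^{-3}n^{-\alpha}).$$
At lower levels it is larger. We give the remaining supports and the whole dataset the same fraction, so that large locked features have almost no gain.

- Give each payload feature more private examples, until its support has size $\lfloor W/p_0\rfloor$ and contains $W$ examples of class 1.
- Add examples of the level-$\ell$ clocks to the support of $z$ until it has size $\lfloor k_1/p_0\rfloor$, where $k_1$ is the number of class-1 examples in $P$.
- Add all-zero examples until there are $n$ examples, $\lfloor p_0n\rfloor$ of them in class 1.

Finally, create $\lceil L^{4+2/\alpha}\rceil$ *dummy* features for each existing feature. Replace every example, including those of $P$, by two twins: one with all dummies 0 and one with all dummies 1. This doubles all gains and preserves all ratios, so we go on counting a pair of twins as one example. On a nonempty set of complete pairs, every dummy is nontrivial and has gain 0. Hence
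$$\text{average gain}\ \le\ L^{-4-2/\alpha}\cdot\text{maximum gain}.\tag{2}$$

In both cases, $S_u$ is obtained from $S$ by deleting the locks $B_{w,0}$ of the active wires.

## 4. Lower Bounds

Each bound comes from Theorem 3.2 with a different payload. In Theorems 4.1 and 4.2, $n$ ranges over an infinite set of dataset sizes. The number of binary features is $\operatorname{polylog}n$ in the plain case and $\tilde O(n^\alpha)$ in the filtered case. The updates are drawn in advance from a fixed distribution.

**Theorem 4.1.** *Every populated algorithm that maintains a feasible tree has expected amortized update time at least $n^{\kappa-o(1)}$. For filter-feasible trees with $K=2$ and $\alpha<1/2$, the bound is $n^{1-2\alpha-o(1)}$.*

It is not enough to exhibit two distant trees, because an algorithm could store both and switch one pointer. We choose the payload so that, for random $u$, the set $P_u$ cannot be assembled from few pieces already in memory. This style of argument comes from range searching (Chazelle, 1990). The pieces are tree clusters in the style of Frederickson (1985).

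**Theorem 4.2.** *Every explicit algorithm that maintains a feasible tree has expected amortized update time at least $n^{(1-\alpha)\kappa-o(1)}$. For filter-feasible trees with $K=2$ and $\alpha<1/2$, the bound is $n^{(1-\alpha)(1-2\alpha)-o(1)}$.*

Here the payload forces many disjoint subtrees, each of which reveals $u$.

Consider the tree grown by C4.5's selection rule, filter included, until no split has positive gain. It is filter-feasible for all $\alpha$ and $\beta$. Taking $\alpha$ small gives the following.

**Corollary 4.3.** *For every $\delta>0$, explicitly maintaining that tree takes amortized update time $\Omega(n^{1-\delta})$ for infinitely many $n$, with two classes, unit weights and at most $n^\delta$ binary features.*

Bressan and Sozio conjecture that exact trees are hard to maintain with unit weights. The corollary is the gain-ratio version of that statement for explicit algorithms.

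Our last bound allows any representation. The Orthogonal Vectors problem (OV) asks whether two sets of $N$ vectors in $\{0,1\}^{D_0}$ contain an orthogonal pair, one vector from each set.

**Theorem 4.4.** *Let $0<\delta<\kappa$. Suppose an algorithm has amortized update and query time $n^{\kappa-\delta}d^{O(1)}$ on binary features. Suppose it answers each query $x$, with probability at least $2/3$, by $T(x)$ for some feasible tree $T$. Then OV has a randomized algorithm with running time $N^{2-\delta}\operatorname{poly}(D_0,\log N)$.*

Encoding a vector by a path of the tree is an idea of Bressan and Sozio (2024, Theorem 6.1). The amplifier takes the place of their weights. We state the theorem only as a reduction, since several fine-grained hypotheses have recently been refuted (Alman and Vassilevska Williams, 2026; see also MIT Hardness Group et al., 2026). None of our other results uses a hardness assumption.

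## 5. A Matching Algorithm

**Theorem 5.1.** *Given an upper bound $n$ on the dataset size, a deterministic populated algorithm maintains a feasible tree over $d$ real features with worst-case update time $\tilde O(dn^\kappa)$ and query time $\tilde O(n^{1-\alpha})$.*

Set
$$\gamma=\min(\beta,\alpha/4,1/\lambda),\qquad\theta=\alpha-2\gamma,\qquad q=\lceil\log_2n\rceil,\qquad\eta=\gamma/(3q+1).$$
A *decision* is either a split, whose *value* is its ratio, or the choice $\bot$ to make a leaf, whose value is $\theta$. Let $\mathrm{opt}(S)=\max(\theta,R^*(S))$.

A tree with majority labels is *$\epsilon$-good* if the decision at each node $v$ has value at least $\mathrm{opt}(S_v)-\epsilon$. A $\gamma$-good tree is feasible. Indeed, its leaves have $R^*\le\alpha-\gamma$, and its splits have ratio at least $\max(R^*-\beta,\alpha/4)$.

Each node stores an *index* of its dataset: one balanced search tree per feature, augmented with class counts. Examples carry unique identifiers. Indices are persistent (Driscoll et al., 1989), so an insertion or deletion produces a new index in time $\tilde O(d)$ and preserves the old one.

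**Lemma 5.2.** *Given the index of $S$, a procedure* BEST *finds a decision of value at least $\mathrm{opt}(S)-\eta$ in time $\tilde O(d)$. A procedure* BUILD *constructs an $\eta$-good tree in time $\tilde O(d(|S|+1))$.*

The main step repairs a tree after a batch of updates. It keeps a set $\mathcal C$ of *spent* classes, whose examples have been allotted enough time to pay for any split they witness. Consider an old node $v$ and a new dataset $S'$. Let $\Delta$ be the size of their symmetric difference $S_v\triangle S'$, and define the *weight*
$$\omega=Q\Delta+\mu\sum_{c\in\mathcal C}\big(m_c(S_v)+m_c(S')\big),\qquad Q=2\lambda/\eta,\quad\mu=2QK\lambda.$$

**Algorithm 1:** REPAIR$(v,S',\mathcal C)$

1. If $\Delta=0$, return $v$. Let $\tau=\text{BEST}(S')$. If $\tau=\bot$, return a leaf for $S'$.
2. If the witness of $\tau$ in $S'$ is spent, let $A$ be the smaller side of $\tau$. Return a node with split $\tau$ and subtrees BUILD$(A)$ and REPAIR$(v,S'\setminus A,\mathcal C)$.
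3. If $v$ is internal and the witness of $\sigma_v$ in $S_v$ is spent, return REPAIR$(v',S',\mathcal C)$, where $v'$ is the larger child of $v$.
4. If $\tau$ on $S'$, or $\sigma_v$ on $S_v$, has a side of size at most $\omega$, let $c$ be the witness of that split. Return REPAIR$(v,S',\mathcal C\cup\{c\})$.
5. Keep the old decision. If $v$ is a leaf, return a leaf for $S'$. Otherwise split $S'$ by $\sigma_v$ into $S'_0,S'_1$. Return a node with split $\sigma_v$ and subtrees REPAIR$(v_b,S'_b,\mathcal C)$, where $v_0,v_1$ are the children of $v$.

**Lemma 5.3.** *Let $v$ be the root of an $\epsilon$-good tree, with $\epsilon\le\gamma$. Given the index of $S'$ and the set $S_v\triangle S'$,* REPAIR$(v,S',\emptyset)$ *returns an $(\epsilon+3\eta)$-good tree for $S'$ in time $\tilde O\big(d(1+\Delta^{1-\kappa}n^\kappa)\big)$. The old tree is preserved.*

Each repair loses some accuracy, so we reach every current tree from a freshly built one by at most $q$ repairs. These run in the background, as in Overmars and van Leeuwen (1981). Their batch sizes decrease geometrically, as in the DELAY-APX procedure of Bressan and Sozio.

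## 6. Conclusions and Open Problems

Polylogarithmic update time per feature does not extend from the information gain to the gain ratio for explicit trees. For populated feasible trees the optimal exponent is exactly $1-\alpha^{K-1}$, whatever the constant tolerance $\beta<\alpha$. Two gaps remain. For trees stored without their examples, our exponents differ by a factor $1-\alpha$. Under the filter our construction needs about $n^\alpha$ features, and we do not know whether update time $\operatorname{poly}(d,\log n)$ is possible there for fixed $\alpha$.

## A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

Let $A$ be the side of size $k$ and $\bar A$ the other side. Writing KL for the divergence between label distributions,
$$I=k\,\mathrm{KL}(A\|S)+(N-k)\,\mathrm{KL}(\bar A\|S).\tag{3}$$
The first divergence equals $J$ minus the label entropy of $A$, so it lies in $[J-\ln K,J]$. The second term of (3) lies between 0 and $(N-k)\ln\frac N{N-k}\le k$. The same inequality gives $k\ln(N/k)\le H\le k\ln(N/k)+k$. Dividing proves the lemma. ∎

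### A.2. Proof of Lemma 2.2

If $x+1+y\le n$, then
$$0\le\Phi(x+1,y)-\Phi(x,y)=\int_x^{x+1}\ln\frac{t+y}{t}\,dt\le\int_0^1\ln\frac nt\,dt=\lambda.$$
A unit change in a table therefore moves $H$ and $H-I$ in the same direction, each by at most $\lambda$. Pass from one table to the other, doing the decrements first. This gives $|H-H'|\le\lambda\Delta$ and $|I-I'|\le\lambda\Delta$.

Let the unprimed table be the one with both sides at least $k$. Then $H\ge\Phi(k,k)\ge k$. Since $I'=R'H'$ and $0\le R'\le1$,
$$|R-R'|\le\frac{|I-I'|+R'|H'-H|}{H}\le\frac{2\lambda\Delta}{k}.\qquad∎$$

### A.3. Proof of Lemma 2.3

Lemma 2.1 and $\ln(N/k)\le\lambda$ give $J\ge\alpha\ln(N/k)-4$. The classes with $k_c<k/(K\lambda)$ contribute at most 1 to $J$, and at least one other class exists. Among the other classes take $c$ with $m_c$ smallest. Then $\ln(N/m_c)\ge J-1\ge\alpha\ln(N/k)-5$. ∎

## B. Proof of Theorem 3.2

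We take $\varepsilon_0$ small enough that every factor $L^{O(1)}$ below is dominated by the fixed positive powers of $n$ it is compared with. Note that $\ln n=O(L)$. Items 1 and 2 follow from the choice of parameters.

### B.1. Sizes

In the filtered case $p_0n=\Theta(L^7Wn^\alpha)$, so (1) gives
$$L^52^\ell=O(p_0n/L).\tag{4}$$
The three padding steps can be carried out, for the following reasons.

- Before padding, the supports of $z$ and of the payload features have size $O(L^3W)$. This is below the target size $\Theta(L^3Wn^\alpha)$.
- The level-$\ell$ clocks contain $\Omega(L^5Wn^\alpha)$ examples, which is enough for $z$.
- The payload features receive in total $WL^{O(1)}=o(p_0n)$ examples of class 1 and at most $n^{1-\alpha}L^{O(1)}$ of class 0.

In both cases, all but $n^{1-\Omega(1)}$ examples have class 0 and lie in no support, dummies aside.

We also need the nonzero classes to be rare. Let $c$ be the fuel class of level $i$ and $k\ge y_i$, or let $c=K-1$ and $k\ge W/2$. We claim that
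$$m_c(S)=O(k^\alpha n^{1-\alpha}/L).\tag{5}$$
In the filtered case this follows from $m_1\le p_0n$. In the plain case, summing over the levels of class $c$ and adding the payload gives
$$m_c\le9L^5M_c=9M_{c-1}^\alpha n^{1-\alpha}/L.$$
Moreover $y_i=2^i\ge M_{c-1}$ by the choice of $c$, and $W/2\ge n^\kappa/L^{O(1)}\ge M_{K-2}$. This proves (5).

### B.2. The forced path

Fix $u$ and a feasible (or filter-feasible) tree for $S_u$. A *spine node* is a node reached from the root by taking only 0-branches of features of active wires. We say that those features have *fired*. The dataset of a spine node is $S_u$ minus the supports of the fired features. It has size $N=(1-o(1))n$, and class 0 is its majority.

Fix a spine node. Supports now refer to its dataset.

- A feature is *blocked* if it is a payload feature, or if its support contains an entire lock or clock of its own level.
- An unfired feature of an active wire is *open* if its own lock and all clocks of its level are entirely gone.
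- The gate is *open* if all active erasers have fired. Its support is then exactly $P_u$.

**Claim 1.** *Blocked features have ratio $o(1)$. Open features have ratio at least $\alpha$.*

*Proof.* In the support of a blocked feature, the fraction of nonzero labels is at most $1/L$. This follows from $Ly_i/s_i\le1/L$ for wire features, from $W/y_\ell\le1/L$ for the gate, and from the ballast for payload features. Hence $J\le\ln2+(\ln n)/L=O(1)$. Since $\ln(N/k)=\Omega(\ln n)$, Lemma 2.1 gives $R=o(1)$.

The support of an open wire feature consists of its $Ly_i$ fuel examples and at most $2y_i$ others. The support of the open gate has size at least $W/2$, and all but a $1/L$ fraction of it has class $K-1$. In both cases (5) applies to the dominant class $c$, and
$$J\ge(1-2/L)\ln(N/m_c)\ge\ln(N/m_c)-O(1)\ge\alpha\ln(N/k)+\ln L-O(1).$$
Lemma 2.1 gives $R\ge\alpha$ for large $W$. ∎

Let $i$ be the highest level of a fired feature, with $i=0$ at the root.

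**Claim 2.** *Some feature of level at least $i-1$ is open, provided that no fired feature was blocked when it fired.*

*Proof.* Suppose $i\ge1$. When the first level-$i$ feature fired, no clock $C_{j,i}$ was intact. So every active wire had already fired a feature of level $i-1$. Those features removed all active locks and all clocks of level $i-1$. Thus any unfired active feature of level $i-1$ is open.

If there is no such feature, or if $i=0$, then all active locks and all clocks of level $i$ are gone. Any unfired active feature of level $i$ is then open. If there is none of those either, then the active features of level $i+1$ are open, or the gate is open when $i=\ell$. ∎

**Claim 3.** *In the filtered case, every open feature of level at least $i-1$ passes the filter.*

We prove Claim 3 in B.3, and first finish the theorem.

Follow the spine from the root, assuming inductively that no fired feature was blocked when it fired. By the three claims, Definition 1.1 makes the current node internal, with a split of ratio at least $\alpha-\beta>0$. This split is not a dummy, a fired feature or a blocked feature. All features of inactive wires are blocked, because their locks meet no support of an active wire. So the split is an unblocked, unfired feature of an active wire, or the unblocked gate.

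The first alternative extends the spine and can occur only finitely often. Hence the gate is eventually chosen while unblocked. At that point no final clock is intact, so every active eraser has fired. The 1-child of that node has dataset $P_u$. ∎

### B.3. Proof of Claim 3

Let $y=y_i$. An open wire feature of level at least $i-1$ has support size $k\ge y$. The open gate has $k\ge W/2\ge y/(4L)$. By Claim 1, the gain in either case satisfies
$$I\ge\alpha k\ln(N/k)\ge y/(4L).$$
By (2), it suffices to show that every non-dummy feature has gain $O(L^2y)$.

Let $p$ be the fraction of class 1 at the node. Only $O(L^52^i)$ examples of $S$ are missing from it, so (4) gives
$$|p-p_0|=O(L^52^i/n)=O(p_02^{i-\ell}/L).\tag{6}$$
In particular $p_0/2\le p\le2p_0$.

Consider a nonempty support with $k$ examples, $k_1$ of them in class 1. Here $k\le N/2$. Bounding both divergences in (3) by the $\chi^2$-divergence gives
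$$I\le\frac{(k_1-pk)^2}{p(1-p)}\Big(\frac1k+\frac1{N-k}\Big)\le\frac{4(k_1-pk)^2}{pk}.\tag{7}$$
Alternatively, bound the first term of (3) by $k_1\ln(1/p)+2pk$, and only the second by $\chi^2$. Since $|k_1-pk|\le\max(k_1,pk)\le pN$, this gives
$$I\le k_1\ln(1/p)+2pk+4\max(k_1,pk).\tag{8}$$

First take a wire feature of level at most $\max(i+1,g)$. If $i\ge\ell-1$, take also the gate and the payload features. In $S$, each of these supports has $p_0k\le k_1=O(Ly)$. Supports only shrink along the spine, so at the node both $k_1$ and $pk$ are $O(Ly)$. Now (8) gives $I=O(L^2y)$.

Every other feature still has its entire original support. For it, $|k_1-p_0k|\le1$ and $1\le p_0k=O(Ly_\ell)$. By (6) and (7),
$$I=O\big(1+(p-p_0)^2k/p_0\big)=O\big(1+Ly_\ell\,2^{i-\ell}\big)=O(Ly),$$
because $y_\ell2^{i-\ell}=2^{i-g}\le y$. ∎

## C. Proofs for Section 4

Theorems 4.1 and 4.2 use the same update sequence. Insert $S$ and then run $|S|$ rounds. Each round draws a fresh uniform $u$, deletes examples to reach $S_u$, and inserts them again. In both proofs $L=\operatorname{polylog}W$. So a round has $\operatorname{polylog}n$ updates, and $W=n^{\xi-o(1)}$.

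It therefore suffices to bound from below the expected number of records written during the deletions of one round. We call the memory at the start of the round the *old memory*. It is independent of $u$.

### C.1. Proof of Theorem 4.1

**The payload.** Let $L=\lceil\log_2W\rceil^2$ and $s=\lceil2\ln W/\ln L\rceil=o(\log W)$. The payload has no features of its own. It has $\lfloor W/L\rfloor$ examples of class 0, called *markers*. Each marker picks $s$ coordinates $j\in[D]$ independently and uniformly, and joins the corresponding sets $E_{(j,1)}$. All sets $E_{(j,0)}$ are empty. A marker lies in $P_u$ exactly when $u$ vanishes on its picks.

With probability $1-o(1)$ the following two properties hold.

**(a)** *Any $L$ markers together pick more than $L$ distinct coordinates.* The picks of one marker fall inside a given set of $L$ coordinates with probability $L^{-s}\le W^{-2}$. So (a) fails with probability at most $D^LW^LW^{-2L}=o(1)$.

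**(b)** *For every $u$ with at least $D/4$ zeros, $P_u$ contains $W^{1-o(1)}$ markers.* The expected number is at least $\lfloor W/L\rfloor4^{-s}=W^{1-o(1)}$. A Chernoff bound and a union bound over the $2^D$ vectors give (b).

Fix picks with both properties.

**Old sets.** For addresses $a$ and $a'$, consider the records reachable from $a$ in the old memory without entering $a'$. We allow $a'$ to be absent. The examples in these records form an *old set*. There are $n^{O(1)}$ old sets.

Say that a marker *occurs* in a set if the set contains an example equal to it (in the filtered case, to either twin). By (a), an old set in which at least $L$ markers occur is contained in $P_u$ with probability at most $2^{-L}$. Since $n^{O(1)}2^{-L}=o(1)$, the following all hold with probability at least $2/3-o(1)$:

- no such old set is contained in $P_u$;
- $u$ has at least $D/4$ zeros;
- the algorithm is correct on $S_u$.

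**Counting writes.** Assume these events, and suppose that $h$ records were written. By Theorem 3.2, the tree of records below some node holds exactly $P_u$. In that tree, color the root and the written records, and close the colored set under lowest common ancestors. At most $2(h+1)$ records are colored.

Removing the colored records leaves at most $4(h+1)$ components. By the closure property, each component has at most one colored record directly below it. No record of a component was written, so its examples form an old set. This old set is contained in $P_u$, so fewer than $L$ markers occur in it. By (a), fewer than $L$ markers occur in any one colored record.

Hence $P_u$ has at most $6(h+1)L$ markers. By (b), $h\ge W^{1-o(1)}=n^{\xi-o(1)}$. ∎

### C.2. Proof of Theorem 4.2

**The payload.** For a large integer $L$ set
$$t=\lceil L^{1/\alpha}\rceil,\qquad b=\lfloor t^{1-\alpha}/\ln t\rfloor,\qquad N_h=2^{\lceil\sqrt L\rceil}t^h.$$
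We define datasets $P^h$ of size $N_h$. The dataset $P^0$ has one class-0 marker for each wire $w$, which belongs to $E_w$ only. Its other examples have class $K-1$.

For $h\ge1$, the dataset $P^h$ consists of $b$ copies of $P^{h-1}$ and of *filler*. The filler has class $K-1$ if $h$ is even and class 0 if $h$ is odd. There are $b$ new features of *rank* $h$, namely the indicators of the $b$ copies. The copies share the features of lower rank. Those features are all 1 on half of the filler and all 0 on the other half.

Let $h^*$ be the largest even number with $N_{h^*}\le2^L$, and put $P=P^{h^*}$ and $W=N_{h^*}$. The minority fraction in $P^h$ is at most $b/t\le1/L$ for $h\ge1$, and it is $2D/N_0\le1/L$ for $h=0$. There are $bh^*\le L^{2/\alpha}$ features. So $P$ is a payload. It contains $b^{h^*}=W^{1-\alpha-o(1)}$ copies of $P^0$.

Below, copies are taken with the markers of active wires removed. This removes at most a $D/N_0\le1/L$ fraction of any copy.

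**Every copy is the dataset of a node.** For $P^{h^*}$ this is Theorem 3.2. Consider a node whose dataset is the filler of a copy of $P^h$, with $h\ge1$, together with at least one of its $b$ subcopies. Its size satisfies $N_h/2\le N\le N_h$.

Take the indicator of a subcopy that is present. It has $N/k\le2t$. All but an $O(1/L)$ fraction of its support belongs to a class $c$ with $m_c\le bN_{h-1}$. Therefore
$$J\ge(1-O(1/L))\ln\frac t{2b}\ge\alpha\ln t+\ln\ln t-O(1),$$
and Lemma 2.1 gives $R\ge\alpha$. Its gain is $\Omega(N/t)$, while every gain is at most $N\ln K$. By (2) it passes the filter in the filtered case.

Every other feature has ratio $o(1)$:

- A feature of lower rank has at least $N/3$ examples on each side, so $H=\Omega(N)$. Its gain is at most $N$ times the label entropy, which is $o(N)$.
- An inactive eraser has a support of $k\le b^h\le2N/N_0$ examples, all of class 0. Either the filler or a subcopy has majority class 0, so $m_0\ge N/(2t)$. Lemma 2.1 gives $R\le(\ln(2t)+1)/\ln(N_0/2)=o(1)$.
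- The remaining features are constant on the node or are dummies.

So the node must split off one subcopy. By induction, every copy of every $P^h$ is the dataset of a node.

**Each copy of $P^0$ reveals $u$.** Within such a copy, the nontrivial non-dummy features are the inactive erasers whose markers are still present. They all have the same gain, so they pass the filter. Each has $k=1$ and $J\ge\ln(N/D)$, and hence ratio $1-o(1)$. The tree must split on them one by one, and the resulting pure nodes must be leaves. The splits of this subtree are therefore exactly the inactive erasers, and they determine $u$.

**Counting writes.** Each address of the old memory is the root of such a subtree for at most one $u$. With probability at least $1-n^{O(1)}2^{-D}=1-o(1)$, no address is such a root for the $u$ drawn. If the algorithm is also correct, then each of the $b^{h^*}$ disjoint subtrees contains a written record. This gives $n^{(1-\alpha)\xi-o(1)}$ expected writes per round. ∎

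### C.3. Proof of Theorem 4.4

Let $W=\lceil N^\kappa\rceil$ and $L=\max(D_0,\lceil\log_2N\rceil)$. If $L>W^{\varepsilon_0}$, then exhaustive search already meets the claimed bound. Otherwise pad the vectors with zeros to dimension $D$, and divide the first set into $O(NL/W)$ groups of at most $W/L$ vectors.

For each group form a payload as follows. A vector $a$ becomes a class-0 example that belongs to $E_{(j,1)}$ whenever $a_j=1$. All sets $E_{(j,0)}$ are empty. Examples of class $K-1$ bring the size to $W$. The only payload feature is the indicator of class 0. The class-0 examples of $P_u$ are then the vectors of the group that are orthogonal to $u$.

Insert the plain amplifier $S$ for this payload. For each $u$ in the second set, pass to $S_u$, make one query $x$, and restore $S$. The query $x$ is 0 on all features of active wires and 1 on all other features. By B.2, in every feasible tree it reaches the node with dataset $P_u$.

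If no vector of the group is orthogonal to $u$, that node is a pure leaf with label $K-1$. Otherwise the payload feature has ratio 1, so the node uses a nontrivial split. That split is the payload feature or an inactive eraser. In both cases $x$ goes to the 1-side, which is a pure leaf with label 0.

So the answers solve OV. Majority votes over $O(\log N)$ independent runs make all of them correct with high probability. Each group needs $NL^{O(1)}$ operations of amortized cost $N^{\kappa-\delta}L^{O(1)}$. The total time is $N^{2-\delta}L^{O(1)}$. ∎

## D. Proofs for Section 5

Arithmetic operations and logarithms take unit time. From an index we can compute the table of a split in time $\tilde O(1)$, and list a side of size $k$ in time $\tilde O(k)$.

### D.1. Proof of Lemma 5.2

Let $\eta'=\eta/(4\lambda)$. For each feature and each number $r=(1+\eta')^i\le|S|$, consider two thresholds. One cuts off the shortest possible prefix with at least $r$ examples in that feature's order, and the other the shortest such suffix. There are $\tilde O(d)$ candidates. BEST returns the best candidate if its ratio is at least $\theta$, and $\bot$ otherwise.

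Suppose an optimal split has a smaller side of size $k\ge1$, and take the largest $r\le k$. The corresponding candidate cuts off a subset of that side that misses at most $\eta'k$ of its examples. The two tables are within distance $2\eta'k$. By Lemma 2.2 the ratios differ by at most $\eta$.

BUILD applies BEST recursively. At each split it builds the index of the smaller side by insertions, and obtains the index of the larger side by deletions. An example is on the smaller side at most $\log_2n$ times, and there are $O(|S|+1)$ nodes. ∎

### D.2. Proof of Lemma 5.3

The splits $\tau$ and $\sigma_v$ have ratio at least $\theta-\gamma=\alpha-3\gamma$ on their respective datasets. So they are nontrivial and have witnesses. The recursion terminates, because each recursive call either decreases $|S_v|+|S'|$ or enlarges $\mathcal C$. No old record is modified.

**Correctness.** A reused subtree is $\epsilon$-good, and decisions made by BEST are within $\eta$ of optimal. It remains to check step 5.

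There, the sides of $\tau$ on $S'$, and of $\sigma_v$ on $S_v$ if $v$ is internal, are larger than $\omega\ge Q\Delta$. By Lemma 2.2, the value of $\tau$ and the value of the old decision each change by at most $\eta$ between $S_v$ and $S'$. On $S'$, the old decision thus has value at least
$$\mathrm{opt}(S_v)-\epsilon-\eta\ \ge\ R(S_v,\tau)-\epsilon-\eta\ \ge\ R(S',\tau)-\epsilon-2\eta\ \ge\ \mathrm{opt}(S')-\epsilon-3\eta.$$

**Cost of one call.** We measure time in units of $\tilde O(d)$. Each call receives the index of $S'$ and a dictionary holding $S_v\triangle S'$. Calls with $\Delta=0$ are charged to their caller.

Steps 1 and 4 cost $O(1)$ units. Steps 2 and 3 cost $O(k)$ units, including BUILD, where $k$ is the size of the smaller side. Step 5 costs $O(\Delta)$ units, since we obtain the index of $S'_b$ by applying the relevant differences to the index of $v_b$.

**The potential.** For a call with $j=K-|\mathcal C|$ unspent classes, define
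$$M=2\mu(|S_v|+|S'|),\qquad a_j=\alpha^{\max(j-1,0)},\qquad\Psi=\omega^{a_j}M^{1-a_j},$$
$$\Lambda=1+\ln(1+|S_v|)+\sum_c\ln(1+m_c(S_v)).$$
Then $\omega\le\Psi\le M$ and $1\le\Lambda=O(\lambda)$. Let $B$ be a sufficiently large constant multiple of $\mu$. We show by induction that the call, including its recursive calls, costs at most
$$\Pi=B^{j+1}(\Psi\Lambda+\omega)$$
units.

We first bound the size of an unspent witness class. For $j\ge1$ let $\rho=a_j/a_{j-1}$, which is $\alpha$ if $j\ge2$ and 1 if $j=1$. Suppose a split with smaller side $k$ on $X\in\{S_v,S'\}$ has an unspent witness $c$. Then
$$m_c(X)=O\big(\max(k,\omega)^\rho M^{1-\rho}\big).\tag{9}$$
For $j\ge2$ this follows from Lemma 2.3. For $j=1$ all other classes are spent, so $|X|-m_c\le\omega$. Thus either $m_c\le\omega$ or $|X|\le2m_c$. In the latter case Lemma 2.3 gives $m_c\le e^5k^\alpha(2m_c)^{1-\alpha}$, so $m_c=O(k)$.

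*Calls that return a leaf.* These cost $O(1)$, and $\Pi\ge B$ because $\Delta\ge1$.

*Steps 2 and 3.* We remove $k$ examples from one of the two datasets. This raises $\Delta$ by at most $k$ and removes at least $k/(K\lambda)$ examples of a spent class. So $\omega$ drops by at least $\mu k/(K\lambda)-Qk=Qk$. Neither $M$ nor $\Lambda$ grows. Hence $\Pi$ drops by at least $Bk$, which pays for the step.

*Step 4.* Here $k\le\omega$, and the counts of class $c$ in the two datasets differ by at most $\Delta$. By (9), the new weight is $\omega'=O(\mu\,\omega^\rho M^{1-\rho})$. Therefore
$$\omega'\le\Psi'=(\omega')^{a_{j-1}}M^{1-a_{j-1}}=O(\mu\Psi).$$
The new potential is $O(B^j\mu\Psi\Lambda)\le\Pi/2$, and the other half pays for the step.

*Step 5 with $v$ internal.* Here $\sigma_v$ has smaller side $k>\omega$ and an unspent witness $c$. In the smaller child, $\Lambda$ is lower by at least $\ln(3/2)$. In the larger child, by (9), it is lower by at least
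$$\frac{k_c}{1+m_c}=\Omega\Big(\frac{(k/M)^{1-\rho}}\lambda\Big)=\Omega\Big(\frac{(\omega/M)^{1-a_j}}\lambda\Big)=\Omega\Big(\frac\omega{\lambda\Psi}\Big),$$
where we used $a_j\le\rho$ and $\omega\le M$. Since $\omega\le\Psi$, the last bound holds for both children.

Both $\omega$ and $M$ split additively between the two recursive calls, so Hölder's inequality gives $\Psi_0+\Psi_1\le\Psi$. The two potentials thus sum to at most $\Pi-\Omega(B\omega/\lambda)$. This pays for the $O(\Delta)$ units and completes the induction.

In the initial call, $j=K$, $a_K=1-\kappa$, $\omega=Q\Delta$ and $M\le4\mu n$. So $\Pi=\tilde O(\Delta^{1-\kappa}n^\kappa)$. ∎

### D.3. Proof of Theorem 5.1

Let $S^t$ be the dataset after $t$ updates, with $S^0=\emptyset$. We maintain its index and a log of the last $2^{q+2}$ updates. For each $0\le i\le q$ and each multiple $t$ of $2^i$, we compute a tree $T_{i,t}$ for $S^t$. The tree $T_{i,0}$ is an empty leaf. For $t>0$, the work on $T_{i,t}$ is spread evenly over updates $t,\dots,t+2^i-1$.

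For $i=q$ we use BUILD$(S^t)$, which costs $\tilde O(d)$ per update.

For $i<q$, let $t'$ be the largest multiple of $2^{i+1}$ that is at most $\max(0,t-2^{i+1})$. The tree $T_{i+1,t'}$ is complete before update $t$, and $t-t'<2^{i+2}$. We extract $S^{t'}\triangle S^t$ from the log and run REPAIR on $T_{i+1,t'}$. By Lemma 5.3 this takes time $\tilde O(d2^in^\kappa)$, which is $\tilde O(dn^\kappa)$ per update.

At most one computation runs for each $i$ at any time, so the worst-case update time is $\tilde O(dn^\kappa)$. Only $O(q)$ trees are needed at once. Reclaiming the other records by lazy reference counting keeps the memory polynomial.

The tree $T_{0,t}$ is complete at the end of update $t$. It comes from an $\eta$-good tree by at most $q$ repairs, so it is $\gamma$-good and hence feasible. Each leaf holds its examples in one of the search trees of its index, so the algorithm is populated.

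Finally we bound the height. By Lemma 2.3, the witness of each split satisfies $k_c/(1+m_c)=\Omega(n^{\alpha-1}/\lambda)$. As in the analysis of step 5, $\Lambda$ drops by $\Omega(n^{\alpha-1}/\lambda)$ along every edge. Since $\Lambda=O(\lambda)$, the height and the query time are $O(\lambda^2n^{1-\alpha})$. ∎
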